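\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\fdr}{\textnormal{FDR}}
\newcommand{\fdp}{\textnormal{FDP}}
\newcommand{\ave}{\operatorname{ave}_i}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nul}{\mathcal{N}_0}
\newcommand{\Hid}{\mathcal{H}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}
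\allowdisplaybreaks

\title{False Discovery Rate Control Against a Gaussian Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the true null test statistics are independent but the false nulls may depend on them arbitrarily, the false discovery rate (FDR) of the Benjamini--Hochberg procedure (BHq) at level $q$ can be of order $q\log(1/q)$. This paper asks how much of this inflation can be produced by false nulls that are jointly Gaussian with the true nulls. Asymptotically, the answer is none. Over all means and all correlation matrices with independent true nulls, the worst-case FDR for $m$ one-sided or two-sided tests is $(1+o(1))q$ as $m/q\to\infty$. The $o(1)$ term cannot be deleted for one-sided tests. Moreover, for every Gaussian model, every $m$, and every $q$, we prove that the FDR is at most $Cq\log(\e\Lambda)$, where $\Lambda$ is the largest eigenvalue of the correlation matrix of the true nulls alone and $C$ is a universal constant. The proofs rest on a localization argument and a dimension count, which show that the false nulls cannot tell just how significant a typical significant true null is.
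\end{abstract}

\section{Introduction}
\label{sec:intro}

Large-scale studies test many hypotheses on the same data, and the resulting test statistics are seldom independent. The standard tool in such studies is the Benjamini--Hochberg procedure (BHq) \cite{BH}. Given $m$ $p$-values and a level $0<q<1$, it finds the largest $R$ such that at least $R$ of the $p$-values are at most $qR/m$, and it rejects those. If $V$ of the rejections are true nulls, the false discovery proportion is $\fdp=V/\max\{R,1\}$, and its expectation is the \textit{false discovery rate} (FDR). The classical guarantee $\fdr\le\pi_0q$, where $\pi_0$ is the proportion of true nulls, assumes that the false nulls are independent of the true nulls or positively dependent on them \cite{BH,BY}. This is hard to verify, since the false nulls are the part of the problem that the analyst understands least.

In the course of making BHq differentially private, Dwork, Su, and Zhang \cite{DSZ} isolated a condition that avoids this difficulty. \textit{Independence within the null} (IWN) asks only that the true null statistics be jointly independent. Under IWN, they proved $\E[\fdp;V\ge k]\le C_k\pi_0q$ for all $k\ge2$, with a constant $C_k$ that is optimal over a class of procedures they call compliant. The usual FDR corresponds to $k=1$ and is left out, because $C_1=\infty$. Su \cite{Su} later showed that the obstruction is real even for BHq itself. An adversary who writes down the false null $p$-values after seeing the true nulls can push the FDR to order $q\log(1/q)$.

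That adversary computes a highly nonlinear function of the true nulls. The Gaussian examples simulated in \cite[Appendix B]{DSZ}, on the other hand, stay far below the worst-case bounds despite their negative correlations. In this paper, we ask what the adversary can achieve \textit{if it has to be Gaussian}. Such an adversary still has a great deal of freedom. It chooses the number of false nulls, their means, their correlations with one another, and their correlations with the true nulls, and any of these correlations may equal $\pm1$. We show that all this freedom is asymptotically of no use in pushing the FDR above $q$.

The next two subsections state the results and describe the ideas behind them. Section~\ref{sec:prelim} expresses the FDR as an average of one-dimensional integrals. Sections~\ref{sec:few} and~\ref{sec:many} bound these integrals when the rejections are few and many, respectively, which gives a finite-sample bound. Section~\ref{sec:sharp} obtains the sharp constant, and Section~\ref{sec:discussion} lists some open questions.

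\subsection{The worst case under a Gaussian adversary}

We begin with the model. Let $\phi$ and $\overline\Phi$ be the density and the upper tail function of $\mathcal N(0,1)$.

\begin{definition}\label{def:model}
A \textit{Gaussian model} consists of test statistics $(Z_1,\dots,Z_m)\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ is a possibly singular correlation matrix, and a set $\Nul$ of $m_0=\pi_0m$ true nulls, on which $\mu_i=0$. The $p$-values are $p_j=p(Z_j)$, where either $p(x)=\overline\Phi(x)$ (one-sided tests) or $p(x)=2\overline\Phi(|x|)$ (two-sided tests). We write $\Sigma_0$ for the correlation matrix of the true nulls and $\Lambda$ for its largest eigenvalue.
\end{definition}

In a Gaussian model, IWN says that $\Sigma_0$ is the identity. It places no further restriction on $\Sigma$, whose largest eigenvalue may be of order $m$. Let $\fdr^\star(m,q)$ be the supremum of the FDR of BHq at level $q$ over all Gaussian models with $m$ hypotheses that satisfy IWN. Our main result identifies this worst case.

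\begin{theorem}\label{thm:sharp}
For both one-sided and two-sided tests,
\[
\frac{\fdr^\star(m,q)}{q}\longrightarrow1\qquad\text{as }m/q\to\infty.
\]
That is, the ratio tends to $1$ as $m\to\infty$ uniformly in $q$, and as $q\to0$ uniformly in $m$.
\end{theorem}

The second theorem holds in finite samples and does not require IWN.

\begin{theorem}\label{thm:finite}
There is a universal constant $C$ such that, in every Gaussian model with $m_0\ge1$ and at every level $0<q<1$, BHq satisfies
\[
\fdr\le C\pi_0q\log\frac{\e\Lambda}{\pi_0}.
\]
\end{theorem}

Since $\pi_0\log(\e/\pi_0)\le1$, this has the following consequence.

\begin{corollary}\label{cor:finite}
In every Gaussian model, $\fdr\le Cq\log(\e\Lambda)$. In particular, $\fdr^\star(m,q)\le Cq$ for all $m$ and $q$.
\end{corollary}

Thus a constant-factor bound is available in the missing case $k=1$ once the statistics are Gaussian. The next result shows that neither the limit in Theorem~\ref{thm:sharp} nor the factor $\log(\e/\pi_0)$ in Theorem~\ref{thm:finite} is an artifact of the proofs.

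\begin{theorem}\label{thm:lower}
For one-sided tests, the following two statements hold for every $0<q<1$.
\begin{enumerate}
\item There is $c_q>0$ such that $\fdr^\star(m,q)\ge q+c_q/\sqrt{m\log m}$ for all sufficiently large $m$.
\item For every $m$, some Gaussian model with $m_0=1$ has $\fdr=\pi_0q(1+\frac12+\dots+\frac1m)$.
\end{enumerate}
\end{theorem}

The first statement is proved with the correlation matrix of the first example in \cite[Appendix B]{DSZ}, taken with a single false null. The second is a mean-shift version of a construction of Lyu and Wang \cite[Theorem 5.2]{LW}, who allow general monotone alternatives.

It is known that neither assumption of Theorem~\ref{thm:sharp} suffices on its own, even for a bound of order $q$. Under IWN alone, the worst case is of order $q\log(1/q)$ \cite{Su}; see \cite{CRW} for negatively dependent nulls. Under Gaussianity alone, BHq can exceed its level \cite{Dob}, and Lei \cite{Lei} showed that the worst case is above $q$ at every level and is at least of order $q\sqrt{\log(1/q)}$. The dependence on $\Lambda$ in Corollary~\ref{cor:finite} therefore cannot be dropped. As for upper bounds, Shang and Guo \cite{SG} obtained $O(q\log(1/q))$ when the correlations decay at a suitable logarithmic rate. Wei \cite{Wei} bounded the Simes error of arbitrary Gaussian nulls by a multiple of the level, which gives the same order in every Gaussian model. Bounds of order $q$ without positive dependence are proved in \cite{LW} for rank-one models and for the global null with nonpositive correlations, along with sharp small-level limits for fixed $m$. Earlier asymptotic results restrict the dependence among all the statistics or require the number of rejections to diverge \cite{STS,CH}, as does the treatment of the block-diagonal example in \cite{DSZ}.

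By comparison, Theorem~\ref{thm:sharp} assumes nothing about the signals or the number of rejections. For independent true nulls, it replaces the best previous factor known to us, of order $\log(1/q)$, by the exact factor $1$. Corollary~\ref{cor:finite} removes the logarithm whenever $\Lambda$ is bounded, which includes the autoregressive, moving-average, and block models of \cite{SG}. When $\Lambda$ is very large, the bounds of \cite{SG,Wei} remain better.

\subsection{A technique that looks at the false nulls}

The bounds of \cite{DSZ,Su,CRW,SG,Wei} dominate the FDP by a function of the true nulls alone. No such argument can beat $q\log(1/q)$, because it also applies to the adversary of \cite{Su}. We must use the law of the false nulls, although it is almost arbitrary.

Raise a significant true null statistic while the other statistics follow their regression lines. This true null contributes more than its share $q/m$ to the FDR only if $R$ decreases along the way. The adversary must therefore detect \textit{how} significant a true null is. Three observations limit its ability to do so.
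\begin{enumerate}
\item When there are at most $K$ rejections, only about $2K$ statistics are in a position to make $R$ decrease. After a small part of the noise is set aside, they can be named without knowing which true null will be raised. A typical true null is nearly orthogonal to them, so they can be held fixed at a small cost in total variation. This works for $K$ up to $m_0/\Lambda$, apart from logarithmic factors.
\item When $q$ is small, the remaining cutoffs lie in a short interval, over which the number of exceedances of a Gaussian vector is unlikely to grow.
\item When $q$ is moderate, the adversary might still switch BHq between few and many rejections. However, $m_1$ false nulls are only $m_1$ linear forms, and a dimension count bounds how many true nulls they can watch. The resulting excess is covered, with nothing to spare in our estimate, by the gap $(1-\pi_0)q$ between $\pi_0q$ and $q$.
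\end{enumerate}

Several ingredients are borrowed. Moving one statistic along its regression line underlies conditional calibration \cite{FL}, and Lemma~\ref{lm:tame} is a form of the dependency control argument of \cite{BR}. The second observation was used for fixed $m$ in \cite[Theorem 3.1]{LW}. To make it uniform in $m$, we combine Nazarov's inequality \cite{Naz,CCK} with random sampling in the manner of Clarkson and Shor \cite{CS}.

\section{Conditioning on a True Null}
\label{sec:prelim}

This section sets up notation and records two elementary bounds. We assume $m_0\ge1$ and write
\[
m_1=m-m_0,\qquad\alpha=\pi_0q,\qquad t_r=qr/m,\qquad L=\log(\e m/q).
\]
The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\subsection{Scores and contributions}

Write $Z_j=\mu_j+\ip{a_j}{G}$, where $G$ is a standard Gaussian vector and the $a_j$ are unit vectors. For one-sided tests, put $M=m$. For two-sided tests, put $M=2m$ and $(\mu_{m+j},a_{m+j})=(-\mu_j,-a_j)$. We call the functions $Z_j(g)=\mu_j+\ip{a_j}{g}$, $j\le M$, the \textit{scores}, and we let $N(z;g)$ be the number of scores that are at least $z$. The argument $g$ is omitted when it equals $G$.

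For real $0<r\le m$, define $z_r$ by $\overline\Phi(z_r)=qr/M$. For two-sided tests $z_r>0$, so at most one score of each hypothesis reaches $z_r$. In both cases, then, $N(z_r)$ is the number of $p$-values that are at most $t_r$. With $\max\emptyset=0$, we have
\[
R(g)=\max\{1\le r\le m:N(z_r;g)\ge r\},
\]
and $N(z_R)=R$ whenever $R\ge1$. The bounds $x\le\phi(x)/\overline\Phi(x)\le x_++1$ and $z_1\le\sqrt{2L}$ give, for $a<b\le m$,
\begin{equation}\label{eq:gap}
z_a-z_b\ge\frac{c\log(b/a)}{\sqrt L}\quad\text{if }a\ge1,\qquad
z_a-z_b\le\frac{\log(b/a)}{z_b}\quad\text{if }z_b>0.
\end{equation}

Let $\ave$ denote the average over the $\pi_0M$ scores that belong to true nulls. The matrix $\sum_{i\in\Nul}a_ia_i^\top$ has the same nonzero eigenvalues as $\Sigma_0$, so
\begin{equation}\label{eq:bessel}
\ave\ip{a_i}{u}^2\le\Lambda\|u\|^2/m_0\qquad\text{for every vector }u.
\end{equation}
For a true null score $i$, let $f_i(g)=1/R(g)$ if $R(g)\ge1$ and $Z_i(g)\ge z_{R(g)}$, and let $f_i(g)=0$ otherwise. The FDP is the sum of the $f_i(G)$. The vector
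\[
G_i(x)=G+(x-Z_i)a_i
\]
is independent of $Z_i$ and has the conditional law of $G$ given $Z_i=x$. For an integer $K\ge0$, put $f_i^{\le K}=f_i\one_{R\le K}$ and $f_i^{>K}=f_i\one_{R>K}$, and define the random \textit{contributions}
\[
\Gamma_i^{\le K}=\frac Mq\int f_i^{\le K}(G_i(x))\phi(x)\dd x,\qquad
\Gamma_i^{>K}=\frac Mq\int f_i^{>K}(G_i(x))\phi(x)\dd x.
\]
By Fubini's theorem,
\begin{equation}\label{eq:decomp}
\E[\fdp;R\le K]=\alpha\,\ave\E\Gamma_i^{\le K},\qquad
\E[\fdp;R>K]=\alpha\,\ave\E\Gamma_i^{>K}.
\end{equation}
For integers $1\le a\le b\le m$, let $\omega_{a,b}(x)=\max\{1/r:a\le r\le b,\ x\ge z_r\}$. This function bounds $f_i(g)$ whenever $Z_i(g)=x$ and $a\le R(g)\le b$, and
\begin{equation}\label{eq:envelope}
\frac Mq\int\omega_{a,b}(x)\phi(x)\dd x=1+\sum_{a<r\le b}\frac1r\le1+\log\frac ba.
\end{equation}
In particular, no contribution exceeds $L$.

\subsection{Two elementary bounds}

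\begin{definition}
Fix a true null score $i$, an integer $1\le K\le m$, and an interval $J\subset[z_K,\infty)$. A path $g(x)$ with $Z_i(g(x))=x$ is \textit{tame} on $J$ if either $R(g(x))>K$ throughout $J$, or $N(z_r;g(x))$ is nondecreasing on $J$ for each $r=1,\dots,K$.
\end{definition}

\begin{lemma}\label{lm:tame}
If $g$ is tame on $J$, then $\frac Mq\int_Jf_i^{\le K}(g(x))\phi(x)\dd x\le1$.
\end{lemma}

The other bound uses only the true nulls. Its second part comes from the proof of Theorem~4 in \cite{DSZ}.

\begin{lemma}\label{lm:lln}
For every integer $k\ge1$, we have $\E[\fdp;R\ge k]\le2\alpha+5\sqrt{\Lambda\alpha/k}$. Under IWN, we also have $\E[\fdp;R\ge k]\le\alpha\P(R\ge k)+2\sqrt{\alpha/k}$.
\end{lemma}

Both lemmas are proved in the appendix.

\section{Controlling Few Rejections Using Localization}
\label{sec:few}

This section shows that the adversary gains almost nothing while $R$ is small compared with $m_0/\Lambda$. The first bound below allows a large $K$. The second needs a smaller $K$, but it controls the contribution itself rather than its mean, which will let us insert random weights in Section~\ref{sec:moderate}.

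\begin{proposition}\label{prop:few}
In every Gaussian model and for every integer $1\le K\le m/2$,
\begin{align}
\ave\E\Gamma_i^{\le K}&\le\P\bigl(N(z_K)\le2K\bigr)+CL^{5/2}\sqrt{K\Lambda/m_0},\label{eq:few1}\\
\ave\E\bigl(\Gamma_i^{\le K}-1\bigr)_+&\le C(KL)^{5/2}\sqrt{\Lambda/m_0}.\label{eq:few2}
\end{align}
\end{proposition}

\subsection{Naming the relevant scores in advance}

Split the noise as $G=\sqrt{1-s^2}\,G'+sG''$, where $G'$ and $G''$ are independent standard Gaussian vectors. By \eqref{eq:gap}, we can take $s=c_0/L$, with a universal $c_0\le1/2$, such that $(z_K-z_{2K})^2\ge24s^2L$. Put $Z_j'=\mu_j+\sqrt{1-s^2}\ip{a_j}{G'}$, and let $S$ index the $2K$ largest of $Z_1',\dots,Z_M'$, with ties broken by index. The event
\[
\mathcal E=\Bigl\{\max_{j\le M}|Z_j-Z_j'|<\tfrac12(z_K-z_{2K})\Bigr\}
\]
fails with probability at most $M\e^{-3L}\le1/m$. Comparing $\min_{j\in S}Z_j'$ with $(z_K+z_{2K})/2$ shows that on $\mathcal E$ at least one of the following holds:
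\begin{equation}\label{eq:dichotomy}
\text{(i) }Z_j\ge z_{2K}\text{ for all }j\in S;\qquad\text{(ii) }Z_j<z_K\text{ for all }j\notin S.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of $\{a_j:j\in S\}$, and let $\ell_i=\|\Pi a_i\|^2$. These objects depend only on $G'$. Summing \eqref{eq:bessel} over an orthonormal basis of the span gives
\begin{equation}\label{eq:leverage}
\ave\ell_i\le2K\Lambda/m_0.
\end{equation}
Note also that $\ell_i=1$ if $i\in S$. The next lemma shows that the scores outside $S$ are harmless, however strongly they are correlated with $Z_i$.

\begin{lemma}\label{lm:outside}
Suppose that $\mathcal E$ occurs. Let $i\notin S$ be a true null score, let $\ip{a_i}{u}=1$, and put $g(x)=G+(x-Z_i)u$. Let $J\subset[z_K,\infty)$ be an interval such that
\[
\one\{Z_j(g(x))\ge z_r\}=\one\{Z_j\ge z_r\}\qquad\text{for all }j\in S,\ r=1,\dots,2K,\ x\in J.
\]
Then $g$ is tame on $J$. In case \textup{(i)} of \eqref{eq:dichotomy}, $R(g(x))>K$ throughout $J$.
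\end{lemma}

\begin{proof}
In case (i), $N(z_{2K};g(x))\ge2K$, so $R(g(x))\ge2K$. In case (ii), $Z_i<z_K$, so $x-Z_i>0$ on $J$. Consider $j\notin S$. If $\ip{a_j}{u}\ge0$, then $Z_j(g(x))$ is nondecreasing in $x$. If $\ip{a_j}{u}<0$, then $Z_j(g(x))\le Z_j<z_K$, and this score is never counted in $N(z_r;g(x))$ for $r\le K$. The scores in $S$ contribute a constant to each of these counts.
\end{proof}

\subsection{Holding the relevant scores fixed}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
For \eqref{eq:few1}, we tilt the line $G_i(x)$ so that the scores in $S$ do not move. Let $u_i=(a_i-\Pi a_i)/(1-\ell_i)$ if $\ell_i\le1/2$, and let $u_i=a_i$ otherwise. Then $\ip{a_i}{u_i}=1$, and $b_i=u_i-a_i$ is orthogonal to $a_i$ with $\|b_i\|^2\le2\ell_i$. Put
\[
\widetilde G_i(x)=G+(x-Z_i)u_i=G_i(x)+(x-Z_i)b_i,
\]
and define $\widetilde\Gamma_i$ as $\Gamma_i^{\le K}$ with $\widetilde G_i$ in place of $G_i$.

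On $\mathcal E\cap\{\ell_i\le1/2\}$, Lemma~\ref{lm:outside} applies with $J=[z_K,\infty)$, since $u_i$ is orthogonal to $a_j$ for all $j\in S$. The integrand vanishes for $x<z_K$. Hence $\widetilde\Gamma_i=0$ in case (i), and $\widetilde\Gamma_i\le1$ in case (ii) by Lemma~\ref{lm:tame}. Case (ii) implies $N(z_K)\le2K$. Off this event, $\widetilde\Gamma_i\le L$ by \eqref{eq:envelope}. Using $\one\{\ell_i>1/2\}\le\sqrt{2\ell_i}$ and \eqref{eq:leverage}, we get
\begin{equation}\label{eq:tilde}
\ave\E\widetilde\Gamma_i\le\P\bigl(N(z_K)\le2K\bigr)+L\Bigl(\frac1m+2\sqrt{K\Lambda/m_0}\Bigr).
\end{equation}

We now undo the tilt. Fix $x$ and condition on $(G',Z_i)$. Then $G_i(x)$ is Gaussian with covariance $s^2(I-a_ia_i^\top)$, and $\widetilde G_i(x)$ is its translate by a fixed vector orthogonal to $a_i$. The total variation distance between the two conditional laws is at most $|x-Z_i|\|b_i\|/s$. Both laws are carried by the hyperplane $\{g:Z_i(g)=x\}$, on which $0\le f_i^{\le K}\le\omega_{1,K}(x)$. By the Cauchy--Schwarz inequality,
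\[
\E\Gamma_i^{\le K}-\E\widetilde\Gamma_i\le\frac{\sqrt{2\E\ell_i}}{s}\cdot\frac Mq\int\sqrt{1+x^2}\,\omega_{1,K}(x)\phi(x)\dd x.
\]
The function $\omega_{1,K}$ is a nonnegative combination of the indicators $\one\{x\ge z_r\}$, $r\le K$, and a standard normal $\xi$ has $\E[\xi^2\mid\xi\ge z_r]=1+z_r\phi(z_r)/\overline\Phi(z_r)\le CL$. So the last factor is at most $CL^{3/2}$ by \eqref{eq:envelope}. Averaging over $i$ and using \eqref{eq:leverage} and \eqref{eq:tilde} proves \eqref{eq:few1}.

For \eqref{eq:few2}, we keep the line $G_i(x)$ and take $J=[z_K,3\sqrt L]$, noting that $z_K>0$. The values $x>3\sqrt L$ add at most $\frac Mq\overline\Phi(3\sqrt L)\le1/m$ to $\Gamma_i^{\le K}$. For $j\in S$, we have $|\ip{a_j}{a_i}|\le\sqrt{\ell_i}$. Thus, if $|Z_i|\le3\sqrt L$, then $|Z_j(G_i(x))-Z_j|\le6\sqrt{L\ell_i}$ for all $x\in J$. By Lemmas~\ref{lm:outside} and~\ref{lm:tame}, $\Gamma_i^{\le K}\le1+1/m$ unless $\mathcal E$ fails, or $|Z_i|>3\sqrt L$, or $i\in S$, or
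\[
|Z_j-z_r|\le6\sqrt{L\ell_i}\qquad\text{for some }j\in S\text{ and }r\le2K.
\]
Given $G'$, each $Z_j$ has density at most $1/s$. The four exceptions therefore have total probability at most $2/m+CK^2L^{3/2}\E\sqrt{\ell_i}$. Since $\Gamma_i^{\le K}\le L$ always, \eqref{eq:few2} follows from \eqref{eq:leverage}.
\end{proof}

\section{Controlling Many Rejections Using Anti-Concentration}
\label{sec:many}

Proposition~\ref{prop:few} stops short of the largest values of $R$. Lemma~\ref{lm:lln} covers those values unless $q$ is very small. This section fills the gap and proves Theorem~\ref{thm:finite}.

\subsection{Exceedance counts over a short interval}

\begin{lemma}\label{lm:growth}
Consider at most $M$ jointly Gaussian variables $\xi_j$ with arbitrary means and variances at least $1/2$. For $u\in\mathbb R$ and $w>0$, let $N_-=\#\{j:\xi_j\ge u+w\}$ and $N_+=\#\{j:\xi_j\ge u\}$. Then, for $1\le k\le M$ and $0<\eps\le1$,
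\[
\P\bigl(N_+-N_-\ge\eps\max\{N_-,k\}\bigr)\le\frac{Cw}{\eps}\log^{3/2}\frac{\e M}{k}.
\]
\end{lemma}

The proof is in the appendix. What matters is that the bound involves $M/k$ and not $M$.

Given $Z_i$, the lemma applies only to scores that keep enough variance. Call a score $j$ \textit{aligned} with $i$ if $\ip{a_i}{a_j}^2>1/2$. Let $d_i$ be the number of hypotheses, other than that of $i$, whose scores are aligned with $i$. By \eqref{eq:bessel}, $\ave(1+d_i)\le2\Lambda/\pi_0$. Under IWN, distinct true nulls are not aligned and each false null is aligned with at most one true null, so $\ave(1+d_i)\le1+m_1/m_0=1/\pi_0$. Jensen's inequality then gives
\begin{equation}\label{eq:aligned}
\ave\log(1+d_i)\le
\begin{cases}
\log(2\Lambda/\pi_0)&\text{in general},\\
\log(1/\pi_0)&\text{under IWN}.
\end{cases}
\end{equation}

\begin{proposition}\label{prop:many}
Suppose that $z_m>0$. Let $0\le K<m$ and $0<\eps\le1$, and put
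\[
\lambda=\log\frac{\e m}{\eps(K+1)},\qquad w=\frac{\lambda}{z_m}.
\]
For a true null score $i$, let $\mathcal L_i$ be the event that $R(G_i(x))>K$ for some $x\in[z_m,z_m+w]$. Then
\[
\E\Gamma_i^{>K}\le\P(\mathcal L_i)+\log(1+d_i)+2\eps+\frac{C\lambda^{7/2}}{\eps z_m}.
\]
\end{proposition}

\begin{proof}
Put $k=K+1$. By \eqref{eq:gap}, $z_k\le z_{\eps k}\le z_m+w$. The values $x<z_m$ add nothing to $\Gamma_i^{>K}$, and the values $x>z_m+w$ add at most $\frac Mq\overline\Phi(z_{\eps k})/k=\eps$.

For the scores $j$ not aligned with $i$, let $\xi_j=Z_j(G_i(z_m))$. These variables are jointly Gaussian with variances at least $1/2$. Let $N_-$ and $N_+$ count those that are at least $z_m+2w$ and $z_m-w$, respectively. Suppose that $x\in[z_m,z_m+w]$ and $f_i^{>K}(G_i(x))>0$, and write $r=R(G_i(x))$. Then $z_r\in[z_m,z_m+w]$, and each nonaligned score is within $w$ of $\xi_j$. The number of aligned scores reaching $z_r$ is between $1$ and $1+d_i$. Since $r=N(z_r;G_i(x))$, we obtain
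\[
r_0:=\max\{N_-+1,k\}\le r\le N_++1+d_i.
\]
If $N_+-N_-<\eps\max\{N_-,k\}$, the right-hand side is at most $(1+\eps+d_i)r_0$. By \eqref{eq:envelope}, the interval $[z_m,z_m+w]$ then adds at most
\[
\one_{\mathcal L_i}\bigl(1+\log(1+\eps+d_i)\bigr)\le\one_{\mathcal L_i}+\eps+\log(1+d_i).
\]
By Lemma~\ref{lm:growth}, the condition on $N_+-N_-$ fails with probability at most $Cw\lambda^{3/2}/\eps$. When it fails, we use $\Gamma_i^{>K}\le1+\log(m/k)\le\lambda$.
\end{proof}

\subsection{The finite-sample bound}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $D=\Lambda/\pi_0\ge1$, $K=\lfloor m_0/(2\Lambda L^5)\rfloor$, and $k=K+1$. By \eqref{eq:decomp} and \eqref{eq:few1}, $\E[\fdp;R\le K]\le C\alpha$, which is trivial if $K=0$. It remains to show that $\E[\fdp;R>K]\le C\alpha\log(\e D)$. Note that
\[
\lambda:=\log(\e m/k)\le\log(2\e DL^5).
\]
Let $L_0$ be a sufficiently large universal constant. If $L\le\max\{D,L_0\}$, then \eqref{eq:envelope} gives $\Gamma_i^{>K}\le\lambda\le C\log(\e D)$. If $\alpha k\ge\Lambda$, then Lemma~\ref{lm:lln} gives $\E[\fdp;R>K]\le7\alpha$.

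In the remaining case, $L>\max\{D,L_0\}$ and $\alpha k<\Lambda$. Since $k>m_0/(2\Lambda L^5)$, we get $qm<2D^2L^5\le2L^7$, and hence
\[
2\log(1/q)=L-1-\log(qm)\ge L/2.
\]
Thus $z_m\ge c\sqrt L$, while $\lambda\le C\log L$. Proposition~\ref{prop:many} with $\eps=1$, together with \eqref{eq:aligned}, yields $\ave\E\Gamma_i^{>K}\le C+\log(2D)$.
\end{proof}

\section{Optimizing the Constant}
\label{sec:sharp}

This section proves Theorem~\ref{thm:sharp}. When all hypotheses are independent true nulls, the FDR equals $q$ \cite{Simes}, so $\fdr^\star(m,q)\ge q$. For the upper bound, take any sequence of IWN Gaussian models and levels with $L\to\infty$. We must show that
\begin{equation}\label{eq:goal}
\limsup\,\fdr/q\le1.
\end{equation}
Passing to subsequences, we may assume that $q$ and $\pi_0$ converge. If $q\to1$, then \eqref{eq:goal} is trivial. If $\pi_0\to0$, it follows from Theorem~\ref{thm:finite}. We therefore assume that $\lim q<1$ and $\lim\pi_0>0$. We may also assume that the whole sequence falls into one of the cases below. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this sequence, and their constants may depend on the two limits and on parameters that are declared fixed.

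\subsection{Small levels}

Suppose that $\log(1/q)\ge L^{1/10}$, so that eventually $z_m\ge cL^{1/20}$. Take $\eps=1/\log L$ in Proposition~\ref{prop:many}. For any $K<m$ with $m/(K+1)\le L^{11}$, we have $\lambda=O(\log L)$ and $w\to0$. By \eqref{eq:aligned},
\begin{equation}\label{eq:smallmany}
\ave\E\Gamma_i^{>K}\le\ave\P(\mathcal L_i)+\log(1/\pi_0)+o(1).
\end{equation}
We claim that
\begin{equation}\label{eq:smallgoal}
\fdr\le\pi_0q\bigl(1+\log(1/\pi_0)+o(1)\bigr),
\end{equation}
which implies \eqref{eq:goal}. If $m\le L^{11}$, the claim follows from \eqref{eq:decomp} and \eqref{eq:smallmany} with $K=0$.

Now let $m>L^{11}$. We choose $K$ so that the probabilities in \eqref{eq:few1} and \eqref{eq:smallmany} add up to at most $1+o(1)$. Put $N_*=N(z_m-1/z_m)$. As $K$ ranges over the values $10^l\lceil m/L^8\rceil$ with integers $0\le l\le\log_{10}L$, the intervals $(K/2,4K]$ are disjoint. One of these values therefore satisfies
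\begin{equation}\label{eq:pigeon}
\P(K/2<N_*\le4K)=o(1),\qquad L^3\le m/L^8\le K\le2m/L^7.
\end{equation}
For this $K$, the error term in \eqref{eq:few1} is $O(1/L)$. Apply Lemma~\ref{lm:growth} to all the scores, with parameters $k=2K$ and $\eps=1$, on the interval from $z_m-1/z_m$ to $z_K$. By \eqref{eq:gap}, this interval has length $O(L^{-1/20}\log L)$, so $\P(N(z_K)\le2K,\ N_*>4K)=o(1)$. Hence
\begin{equation}\label{eq:smallfew}
\ave\E\Gamma_i^{\le K}\le\P(N_*\le4K)+o(1).
\end{equation}

On $\mathcal L_i$, more than $K$ of the scores $Z_j+(x-Z_i)\ip{a_i}{a_j}$ reach $z_m$ for some $x\in[z_m,z_m+w]$. Each of them either is counted in $N_*$ or has $|x-Z_i|\,|\ip{a_i}{a_j}|>1/z_m$. The number of the latter kind is at most
\[
Y_i=z_m^2\,(z_m+w+|Z_i|)^2\sum_{j\le M}\ip{a_i}{a_j}^2,
\]
and $\ave\E Y_i=O(L^2)$ by \eqref{eq:bessel}. Since $K\ge L^3$, Markov's inequality gives
\[
\ave\P(\mathcal L_i)\le\P(N_*>K/2)+o(1).
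\]
Adding \eqref{eq:smallmany} and \eqref{eq:smallfew} and using \eqref{eq:pigeon} proves \eqref{eq:smallgoal}.

\subsection{Moderate levels}
\label{sec:moderate}

Suppose that $\log(1/q)<L^{1/10}$, which includes the case of a fixed level. Then $\log m\sim L$. Take $K=\lceil L/q\rceil$, so that
\begin{equation}\label{eq:sizes}
\log K=O(L^{1/10}),\qquad K=m^{o(1)},\qquad t_K=O(L/m).
\end{equation}
Write $y=\P(R>K)$. By Lemma~\ref{lm:lln},
\begin{equation}\label{eq:modmany}
\E[\fdp;R>K]\le\alpha y+o(q).
\end{equation}
Proposition~\ref{prop:few} bounds $\E[\fdp;R\le K]$ by $\alpha+o(q)$, so these two estimates lose a factor of up to $2$. The loss would be real if the adversary could make $R$ large except when a true null is extremely significant. We show that it has too few false nulls for this to take the FDR above $q$.

\paragraph{Statistics that BHq does not see.}
Define $t^\star\in[0,1)$ by
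\begin{equation}\label{eq:tstar}
t^\star=\lim\frac{(1-\pi_0)q}{1-\alpha},\qquad\text{or equivalently}\qquad1-t^\star=\lim\frac{1-q}{1-\alpha}.
\end{equation}
Fix $t\in(t^\star,1)$ and $\theta\in(0,1-t)$. If $\Delta$ is the Kolmogorov distance between the empirical law of the true null $p$-values and the uniform law, then $R\le m_1+\alpha R+m\Delta$. As $\Delta\to0$ in probability, we have $\P(t_R\le t)\to1$. Therefore
\[
\widehat R=\max\{1\le r\le m:t_r\le t,\ N(z_r)\ge r\}
\]
equals $R$ with probability tending to one. For $i\in\Nul$, let $\widehat R_i\ge\widehat R$ be the value of $\widehat R$ when $p_i$ is replaced by $0$. We discard finitely many terms of the sequence so that $t_K\le t$ and $K\le m/2$.

Fix a smooth function $\varrho:\mathbb R\to[0,1]$ with compact support in the open set $\{x:p(x)>t\}$ and with $\int\varrho^2\phi=\theta$. Using independent auxiliary coins, declare each true null $l$ \textit{hidden} with probability $\varrho^2(Z_l)+\one\{p_l\le t_K\}$. Let $\Hid$ be the set of hidden true nulls. Its size is binomial with parameters $m_0$ and $\theta+t_K$. Given $\Hid$, the hidden statistics are independent with density
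\begin{equation}\label{eq:psi}
\psi(x)=\frac{\varrho^2(x)+\one\{p(x)\le t_K\}}{\theta+t_K}\,\phi(x).
\end{equation}
Nearly all hidden statistics have $p$-values above $t$, so a small change in them can affect $\widehat R$ only through the false nulls.

\paragraph{The dimension count.}
Let $X$ be the vector of true null statistics. The vector of false null statistics can be written as $AX+W$, where $A$ is a fixed $m_1\times m_0$ matrix and $W$ is independent of $X$. For each $B\subset\Nul$, choose a subspace of dimension exactly $(|B|-m_1)_+$ inside
\[
\{v:Av=0,\ v_l=0\text{ for }l\notin B\},
\]
and let $Q^B$ be the orthogonal projection onto it. For $i\in\Nul$, define the weight
\[
U_i=Q^{\Hid\cup\{i\}}_{ii}\in[0,1].
\]
It measures how freely $Z_i$ can move without the false nulls noticing. It is a function of $\Hid\setminus\{i\}$, and taking the trace gives $\sum_{i\in\Hid}U_i=(|\Hid|-m_1)_+$. Put
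\[
T=\frac1K\sum_{i\in\Nul}U_i\one\{p_i\le t_K\},\qquad
\gamma=q\Bigl(\pi_0-\frac{1-\pi_0}{\theta}\Bigr)_+.
\]
Only hidden indices contribute to $T$. Given $\Hid$, its mean is $q(|\Hid|-m_1)_+/(m(\theta+t_K))$ and its variance is at most $q/(\theta K)=o(q^2)$. Consequently,
\begin{equation}\label{eq:T}
\E|T-\gamma|=o(q).
\end{equation}

The following lemma, proved in the appendix, is the reason for introducing the weights. Let $\nu_{i,x}$ be the conditional law of $\widehat R_i$ given $\Hid\setminus\{i\}$ and $Z_i=x$.

\begin{lemma}\label{lm:hidden}
If $x$ and $x'$ have the same sign and $p(x),p(x')\in[t_1/L,t_K]$, then
\[
U_i\,\tv(\nu_{i,x},\nu_{i,x'})=O(L^{-2/5}),
\]
uniformly in $i\in\Nul$, $x$, $x'$, and $\Hid\setminus\{i\}$.
\end{lemma}

\paragraph{Splitting the false discoveries.}
For $i\in\Nul$, let $F_i=1/R$ if hypothesis $i$ is rejected and $R\le K$, and let $F_i=0$ otherwise. We bound the sums of $(1-U_i)F_i$ and of $U_iF_i$ separately.

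By IWN, $U_i$ is a function of $G-Z_ia_i$ and the coins, so we can integrate over $Z_i$ with $U_i$ held fixed. Giving both scores of a two-sided test the same weight, we obtain
\begin{equation}\label{eq:watched}
\begin{aligned}
\sum_{i\in\Nul}\E(1-U_i)F_i&=\alpha\,\ave\E\bigl[(1-U_i)\Gamma_i^{\le K}\bigr]\\
&\le\alpha\,\ave\E(1-U_i)+o(q)=\alpha-\gamma+o(q).
\end{aligned}
\end{equation}
The inequality follows from \eqref{eq:few2} and \eqref{eq:sizes}. The last step uses $\alpha\,\ave\E U_i=\E T$ and \eqref{eq:T}.

For the other sum, note that replacing a rejected $p$-value by $0$ does not change $R$. So $F_i>0$ implies $\widehat R_i=R\le K$. Condition on $\Hid\setminus\{i\}$, which leaves $Z_i$ standard normal. Write $\nu=\nu_{i,z_K}$, and let $\tau$ be the supremum of $\tv(\nu_{i,x},\nu)$ over $x\in[z_K,z_{1/L}]$. Using \eqref{eq:envelope} and $\overline\Phi(z_{1/L})=q/(ML)$, we get
\begin{align*}
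\E\bigl[F_i;Z_i>0\bigm|\Hid\setminus\{i\}\bigr]
&\le\int\sum_{r=1}^K\nu_{i,x}(r)\frac{\one\{x\ge z_r\}}{r}\phi(x)\dd x\\
&\le\frac qM\Bigl(\nu([1,K])+(1+\log K)\tau+\frac1L\Bigr),\\
\frac1K\P\bigl(Z_i\ge z_K,\ \widehat R_i\le K\bigm|\Hid\setminus\{i\}\bigr)
&\ge\frac qM\Bigl(\nu([1,K])-\tau-\frac1L\Bigr).
\end{align*}
For two-sided tests, the analogous inequalities hold on $Z_i<0$. By Lemma~\ref{lm:hidden} and \eqref{eq:sizes}, $U_i\tau(2+\log K)=O(L^{-3/10})$. Multiplying by $U_i$, taking expectations, and summing over $i$ gives
\begin{equation}\label{eq:unwatched}
\begin{aligned}
\sum_{i\in\Nul}\E U_iF_i&\le\frac1K\sum_{i\in\Nul}\E\bigl[U_i;p_i\le t_K,\ \widehat R_i\le K\bigr]+o(q)\\
&\le\E\bigl[T;\widehat R\le K\bigr]+o(q)=\gamma(1-y)+o(q).
\end{aligned}
\end{equation}
Here we used $\widehat R\le\widehat R_i$, then \eqref{eq:T} and $\P(\widehat R\ne R)\to0$.

\paragraph{Conclusion.}
We now have two bounds on the FDR. The first combines \eqref{eq:modmany} with $\fdp\le1$. The second adds \eqref{eq:modmany}, \eqref{eq:watched}, and \eqref{eq:unwatched}. They read
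\begin{align*}
\fdr&\le1-(1-\alpha)y+o(q),\\
\fdr&\le\alpha+(\alpha-\gamma)y+o(q)\le q\Bigl(\pi_0+(1-\pi_0)\frac y\theta\Bigr)+o(q).
\end{align*}
If $y\ge(1-q)/(1-\alpha)$, the first bound is at most $q+o(q)$. Otherwise, $y\le1-t^\star+o(1)$ by \eqref{eq:tstar}, and we use the second. Since $\theta<1-t^\star$, in both cases
\[
\limsup\frac{\fdr}{q}\le\frac{1-t^\star}{\theta}.
\]
Letting $t\downarrow t^\star$ and $\theta\uparrow1-t^\star$ gives \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:sharp}.

\section{Discussion}
\label{sec:discussion}

Independence within the null and joint Gaussianity each allow the FDR of BHq to exceed its level by an unbounded factor. We have shown that together they keep the factor bounded and make it tend to one. The conclusion concerns BHq itself, and Theorem~\ref{thm:sharp} does not extend to the whole class of compliant procedures. Indeed, the optimality construction in \cite{DSZ} uses false null $p$-values equal to zero, which are limits of independent Gaussian tests.

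Several questions remain. First, we have not tried to optimize the constant in Theorem~\ref{thm:finite}, and the error terms in the proof of Theorem~\ref{thm:sharp} decay far more slowly than the lower bound of Theorem~\ref{thm:lower}. The true rate, and the value of $\sup_{m,q}\fdr^\star(m,q)/q$, would be of practical interest. Second, Section~\ref{sec:moderate} spends the gap between $\pi_0q$ and $q$. We do not know whether $\fdr\le\pi_0q+o(1)$ holds at a fixed level as $m\to\infty$, which matters for adaptive procedures that spend the same gap to gain power. Last, it would be useful to know which other families of test statistics, starting with the $t$-statistics of \cite[Appendix B]{DSZ}, restrain the adversary in the same way.

\appendix
\section{Proofs}

The proofs omitted from the main text are collected here, in the order of their statements.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
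For the first statement, let $Z_1,\dots,Z_n$ be independent true nulls, where $n=m-1$, and let $Z_m=\mu-n^{-1/2}\sum_{l\le n}Z_l$. Let $R_1$ be the number of rejections when $p_1$ is replaced by $0$. With $Z_2,\dots,Z_n$ fixed, $R_1$ is nonincreasing in $Z_1$. Hence $h_r(x)=\P(R_1\ge r\mid Z_1=x)$ is nonincreasing. By symmetry and summation by parts,
\begin{align*}
\fdr&=n\sum_{r=1}^m\frac{\P(Z_1\ge z_r,\ R_1=r)}{r}\\
&=\alpha+\alpha\sum_{r=2}^m\Bigl(\E[h_r(Z_1)\mid Z_1\ge z_r]-\E[h_r(Z_1)\mid Z_1\ge z_{r-1}]\Bigr).
\end{align*}
Every term of the last sum is nonnegative, and the term $r=2$ is at least $\frac14(h_2(z_{3/2})-h_2(z_1))$.

Let $\mathcal F$ be the event that, for every $k\le m-2$, the $k$th smallest of $p_2,\dots,p_n$ exceeds $t_{k+2}$. Condition on all of these $p$-values exceeding $t_2$, and use the fact that the Simes test has exact level under independence \cite{Simes}. This gives
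\[
\P(\mathcal F)=(1-t_2)^{m-2}\Bigl(1-\frac{q(m-2)}{m-2q}\Bigr)\ge\e^{-2}(1-q).
\]
On $\mathcal F$, we have $R_1\ge2$ if and only if $Z_m\ge z_2$. With $\zeta=n^{-1/2}\sum_{l=2}^nZ_l$, it follows that
\[
h_2(z_{3/2})-h_2(z_1)\ge\P\Bigl(\mathcal F,\ \frac{z_{3/2}}{\sqrt n}\le\mu-z_2-\zeta<\frac{z_1}{\sqrt n}\Bigr).
\]
Choose $b$, depending only on $q$, such that $\P(|\zeta|>b)\le\e^{-2}(1-q)/2$. For large $m$, the average of the right-hand side over $\mu\in[z_2-b-1,z_2+b+1]$ is at least
\[
\frac{\e^{-2}(1-q)}{2}\cdot\frac{z_1-z_{3/2}}{(2b+2)\sqrt n}.
\]
By \eqref{eq:gap}, some $\mu$ therefore gives $\fdr\ge(1-1/m)q\,(1+c_q'/\sqrt{m\log m})$ with $c_q'>0$. This proves the first statement.

For the second, let $Z_1$ be the only true null and let $Z_j=z_{j-1}+z_j-Z_1$ for $2\le j\le m$, so that $Z_2>\dots>Z_m$. Suppose that $z_r<Z_1<z_{r-1}$, where $z_0=\infty$. Then $Z_j\ge z_r$ for all $j\le r$, while $Z_j<z_j$ for all $j>r$. Hence $R=r$ and the true null is rejected. Each of these $m$ events has probability $q/m$, and the true null is not rejected when $Z_1<z_m$. So the FDR is $\frac qm\sum_{r\le m}1/r$.
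\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:tame}]
Let $J'\subset J$ be the set on which the integrand is positive, and suppose that it is nonempty. Then the counts $N(z_r;g(x))$, $r\le K$, are nondecreasing. On $J'$, we have $R(g(x))=\max\{r\le K:N(z_r;g(x))\ge r\}$, so $R(g(x))$ is nondecreasing on $J'$. Let $r_0$ be its minimum there, attained at $x_0$. A point $x\in J'$ either satisfies $x\ge x_0\ge z_{r_0}$ or has $R(g(x))=r_0$, in which case again $x\ge z_{r_0}$. Thus $f_i^{\le K}(g(x))\le\one\{x\ge z_{r_0}\}/r_0$ on $J$, and the right-hand side has Gaussian integral $q/M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:lln}]
Let $V_r$ be the number of true null $p$-values that are at most $t_r$, so that $\E V_r\le\alpha r$. Let $\beta_d$ be the coefficients of $\one\{p(x)\le t_r\}$ in the orthonormal Hermite basis. The entrywise powers of $\Sigma_0$ satisfy $\Sigma_0^{\circ d}\preceq\Lambda I$ for $d\ge1$, because $(\Lambda I-\Sigma_0)\circ\Sigma_0^{\circ(d-1)}\succeq0$ by the Schur product theorem. Therefore
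\[
\var V_r=\sum_{d\ge1}\beta_d^2\sum_{i,l\in\Nul}\Sigma_{il}^d\le\Lambda m_0t_r=\Lambda\alpha r.
\]
If $2^lk\le R<2^{l+1}k$, then $\fdp\le V_{2^{l+1}k}/(2^lk)$. Hence
\[
\E[\fdp;R\ge k]\le2\alpha+\sum_{l\ge0}\frac{\sqrt{\var V_{2^{l+1}k}}}{2^lk}\le2\alpha+5\sqrt{\Lambda\alpha/k}.
\]
Under IWN, $V_r/r$ for $r\le m$ is a backward martingale with mean $\alpha$ and variance at most $\alpha/r$. Doob's $L^2$ inequality gives $\E\max_{k\le r\le m}|V_r/r-\alpha|\le2\sqrt{\alpha/k}$, and the second bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:growth}]
Nazarov's inequality \cite{Naz,CCK} states the following. If $n\ge1$ jointly Gaussian variables have arbitrary means and variances at least $\sigma^2$, then their maximum lies in a given interval of length $w$ with probability at most $w(\sqrt{2\log n}+2)/\sigma$.

Let $\kappa\ge k$, and retain each $\xi_j$ independently with probability $1/(2\kappa)$. The expected number retained is at most $M/k$. By Nazarov's inequality and Jensen's inequality, the probability that the retained set is nonempty and has its maximum in $[u,u+w)$ is at most $Cw\sqrt{\log(\e M/k)}$. On the other hand, given the $\xi_j$, this event has probability
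\[
\Bigl(1-\frac1{2\kappa}\Bigr)^{N_-}\Bigl[1-\Bigl(1-\frac1{2\kappa}\Bigr)^{N_+-N_-}\Bigr].
\]
On $\mathcal A_\kappa=\{N_-\le\kappa,\ N_+-N_-\ge\eps\kappa/2\}$, this is at least $\frac12(1-\e^{-\eps/4})\ge\eps/16$. Consequently,
\[
\P(\mathcal A_\kappa)\le C\eps^{-1}w\sqrt{\log(\e M/k)}.
\]
On the event in the lemma, let $\kappa$ be the smallest of $k,2k,4k,\dots$ that is at least $N_-$. Then $\kappa\le2\max\{N_-,k\}\le2M$, and $\mathcal A_\kappa$ occurs. A union bound over at most $2+\log_2(M/k)$ values of $\kappa$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:hidden}]
By \eqref{eq:gap} and \eqref{eq:sizes},
\[
h:=|x'-x|\le\frac{\log(KL)}{z_K}=O(L^{-2/5}),\qquad\phi(z_K)\le(z_K+1)t_K\le m^{-1+o(1)}.
\]
Fix $d\in(0,1]$ smaller than the distance between the support of $\varrho$ and the closed set $\{x:p(x)\le t\}$. If $U_i\le h^2/d^2$, there is nothing to prove, so assume otherwise. The vector $v=Q^{\Hid\cup\{i\}}e_i/U_i$, where $e_i$ is the $i$th coordinate vector, is supported on $\Hid\cup\{i\}$ and satisfies $Av=0$, $v_i=1$, and $\|v\|^2=1/U_i$. Put $\delta=(x'-x)v$. Then $\|\delta\|=h/\sqrt{U_i}\le d$ and $\sum_l|\delta_l|\le\sqrt m$.

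Write $B=\Hid\setminus\{i\}$. Condition further on $W$ and on the true nulls outside $B\cup\{i\}$, whose joint law does not depend on the value of $Z_i$. Let $X$ be the vector of true nulls with $X_i=x$ and with $(X_l)_{l\in B}$ drawn independently from the density $\psi$ in \eqref{eq:psi}. The vector $X'=X+\delta$ has $X_i'=x'$, agrees with $X$ outside $B\cup\{i\}$, and produces the same false null statistics. It suffices to check that $X'$ has nearly the right law and that it usually gives the same $\widehat R_i$ as $X$.

For the first point, write $\psi=\psi_1+\psi_2$ according to the two terms in \eqref{eq:psi}. The function $\sqrt{\psi_1}$ has a derivative of bounded $L^2$ norm, and $\psi_2$ has total variation $O(\phi(z_K))$. For nonnegative numbers, we have
\[
\bigl(\sqrt{a+b}-\sqrt{a'+b'}\bigr)^2\le\bigl(\sqrt a-\sqrt{a'}\bigr)^2+|b-b'|.
\]
It follows that
\[
\int\Bigl(\sqrt{\psi(u)}-\sqrt{\psi(u-\delta_l)}\Bigr)^2\dd u=O\bigl(\delta_l^2+\phi(z_K)|\delta_l|\bigr).
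\]
The squared Hellinger distance on the left is subadditive over products, and its square root bounds the total variation distance. So the laws of $(X_l')_{l\in B}$ and $(X_l)_{l\in B}$ are within $O(h/\sqrt{U_i})+m^{-1/4+o(1)}$ in total variation.

For the second point, $\widehat R_i$ depends on a true null $l\in B$ only through the false nulls and the comparisons of $p_l$ with the cutoffs $t_r\le t$. If $X_l$ lies in the support of $\varrho$, then both $p(X_l)$ and $p(X_l')$ exceed $t$, because $|\delta_l|\le d$. If $p(X_l)\le t_K$, a comparison can change only when $|X_l|$ is within $|\delta_l|$ of one of $z_1,\dots,z_K$. Since $\psi_2\le\phi(z_K)/\theta$, the probability that this happens for some $l$ is $O(K\phi(z_K)\sum_l|\delta_l|)\le m^{-1/2+o(1)}$.

Altogether, $\tv(\nu_{i,x},\nu_{i,x'})\le O(h/\sqrt{U_i})+m^{-1/4+o(1)}$. Multiplying by $U_i\le1$ gives the lemma.
\end{proof}

\end{document}
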